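# Higher-Order Relaxations Still Need Exponentially Low Temperature in Entropy-Regularized MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear programming relaxation of maximum a posteriori (MAP) inference is tight and has a unique solution, rounding its entropy-regularized optimum recovers the MAP assignment at low enough temperature. We ask whether a relaxation of higher order than tightness requires allows a higher temperature. In the worst case it does not. We construct bounded-degree models with $n$ vertices, three labels and costs in $\{0,1\}$ whose local polytope relaxation is tight with a unique solution. At every Sherali–Adams or Lasserre level up to $n^{1-o(1)}$, rounding mislabels a constant fraction of their vertices unless the temperature is below $2^{-n^{1-o(1)}}$. Both exponents are optimal up to the $o(1)$, and three labels are necessary. The proof also gives a sparse linear system, inconsistent over the reals, whose Boolean sum-of-squares refutations of degree $n^{1-o(1)}$ need coefficients of size $2^{n^{1-o(1)}}$.

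## 1 INTRODUCTION

Finding the most probable configuration of a discrete graphical model is NP-hard, so it is often replaced by a linear program (LP) over locally consistent marginals. Adding an entropy term with weight $1/\eta$ makes this program smooth enough to solve by message passing. The solution is then rounded by taking the most probable label at each vertex.

Lee et al. (2020a) showed when this procedure is exact. If level $m$ of the Sherali–Adams hierarchy is tight and has a unique solution, then rounding succeeds once $\eta$ exceeds a threshold proportional to $1/\Delta_m$. Here $\Delta_m$ is the cost gap between the best and second-best vertices of the level-$m$ polytope.

The dependence on $m$ suggests a second use for the hierarchy. Higher levels are normally used to make a relaxation tight. But they also cut off the nearly optimal fractional vertices of a relaxation that is already tight. For integer costs, $\Delta_2$ can be exponentially small, whereas $\Delta_n\ge 1$. On graphs of bounded treewidth, a constant level already makes a polynomial $\eta$ sufficient. *If the local polytope is tight, how many more levels are needed before a moderate $\eta$ recovers the MAP assignment?*

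In this work we show that the answer can be $n^{1-o(1)}$. Until that level, the required $\eta$ stays almost as large as the worst case at level two. This holds with or without semidefinite constraints, and for a broad class of weightings of the entropy terms.

## 2 RELATED WORK

Rounding guarantees for entropic MAP solvers go back to Ravikumar et al. (2010). The threshold of Lee et al. (2020a) builds on the analysis of entropic penalties by Weed (2018), who also showed that dependence on the gap is unavoidable for general LPs. Lee et al. (2020b) obtained faster recovery through acceleration. A separate line of work adds higher-order constraints to tighten loose relaxations (Sontag et al., 2008; Lev-Ran et al., 2026). Průša and Werner (2015) encoded arbitrary LPs in three-label local polytopes, which produces exponentially small fractions at level two. We borrow their idea of encoding addition with three labels. Their result does not address higher levels.

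The closest lower bounds concern the size of coefficients in proofs, an issue raised by O'Donnell (2017). Raghavendra and Weitz (2017) and Hakoniemi (2021) gave Boolean systems with degree-two sum-of-squares proofs whose coefficients remain doubly exponential up to degree $\Omega(\sqrt n)$. Their constraints are quadratic and involve many variables each. Göös et al. (2022) gave formulas with constant-width resolution refutations that need coefficients $\exp(n^{\Omega(1)})$ in Sherali–Adams degree $n^{o(1)}$. Our system has three variables per equation, and a linear combination of the equations refutes it. For such systems our bounds on degree and on coefficient size are simultaneously almost maximal.

Like Raghavendra and Weitz, we hide a chain of shrinking fractions in quantities that ought to be integers. They give each fraction its own block of variables, so the chain length times the degree is at most about $n$. We avoid this loss by storing the whole chain in one tensor code.

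Several tools come from elsewhere. We encode a computation by polynomials in the manner of Babai et al. (1991), and adapt the plane-consistency argument of Ben-Sasson and Sudan (2006) and Viderman (2011). Related expansion properties give sum-of-squares lower bounds for parity equations (Dinur et al., 2021; Hopkins and Lin, 2022). We use Gaussian smoothing on lattices (Micciancio and Regev, 2007), and our positivity proof is a continuous analogue of that of Grigoriev (2001) and Schoenebeck (2008). Small errors are repaired by mixing with the uniform distribution, as in Raghavendra and Steurer (2009).

## 3 BACKGROUND

We write $[k]=\{0,\dots,k-1\}$ and use $H$ for Shannon entropy. Unmarked logarithms are natural and unmarked norms are Euclidean.

### 3.1 Pairwise Models and Their Relaxations

A pairwise model is a graph on $n$ vertices with labels $[d]$, vertex costs $C_i$ and edge costs $C_{ij}$. A MAP assignment minimizes the total cost.

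For $m\ge2$, a point $\mu$ of the Sherali–Adams polytope $\mathbb L_m$ consists of a distribution $\mu_T$ on $[d]^T$ for each set $T$ of at most $m$ vertices. These distributions must be consistent under marginalization. The expected cost is $\langle C,\mu\rangle$. The projection of $\mathbb L_2$ onto vertex and edge marginals is the *local polytope*. It is *tight* if an integral point is optimal.

The Lasserre set $\mathbb S_m\subseteq\mathbb L_m$ also requires $\mathbb E_\mu f^2\ge0$ whenever $f$ is a sum of functions of at most $m/2$ vertices each. Both sets are convex and contain the uniform marginals. Both are closed under applying a map $[d]\to[d]$ to the label of one vertex, and hence under applying a random such map.

### 3.2 Sum Systems and Pseudo-Expectations

A *sum system* is a set of equations of the forms $X=Y_1+Y_2$, $X=Y_1$ and $X=0$, each in distinct variables.

A *pseudo-expectation* of degree $2j$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2j$, taken modulo $X_i^2=X_i$. It satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for $\deg g\le j$. Since indicators are their own squares, it induces a probability distribution on any $j$ variables.

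## 4 ENTROPY-REGULARIZED MAP

Given weights $w_T\ge0$ for $|T|\le m$, we consider

$$\min\ \langle C,\mu\rangle-\tfrac1\eta H_w(\mu),\qquad H_w(\mu)=\sum_T w_TH(\mu_T),\tag{Reg}$$

over either $\mathbb L_m$ or $\mathbb S_m$. Let $W_i=\sum_{T\ni i}w_T$ and $W=\min_iW_i$. We call the weights *balanced* if $w_{\{i\}}>0$ and $W_i\le2W$ for every $i$.

Unit weights on all sets, as in the level-$m$ analysis of Lee et al. (2020a), are balanced. So are unit weights on vertices and edges, as in their message passing algorithms, when all degrees are within a factor of two. Their entropy has an additional linear term, which is constant on the feasible set. By subadditivity,

$$H_w(\mu)\le\sum_iW_iH(\mu_i).\tag{1}$$

### 4.1 Sufficient Values of $\eta$

We first record the upper bounds given by the usual vertex-gap argument.

**Proposition 1.** *Suppose the costs are integers, the local polytope is tight with a unique solution, and the weights are balanced. Then rounding a minimizer of (Reg) gives the MAP assignment whenever $\eta>4Wn\log d/\gamma$, where one may take*

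- *$\gamma=1/2$ if $d=2$;*
- *$\gamma=1$ if $m$ exceeds the treewidth;*
- *$\gamma=2^{-O(n)}$ if $d$ and the degrees are bounded.*

*Proof.* By (1), the cost of a minimizer exceeds the MAP cost by at most $2Wn\log d/\eta<\gamma/2$. Its vertex and edge marginals lie in the local polytope. In the second case they lie in the marginal polytope, by the junction tree theorem (Wainwright and Jordan, 2008).

Every non-optimal vertex of the relevant polytope has excess cost at least $\gamma$. In the first case the vertices are half-integral (Padberg, 1989), and in the second they are integral. In the third, each has a common denominator $2^{O(n)}$ by Cramer's rule and Hadamard's inequality. The MAP vertex therefore has weight above $1/2$ in any convex decomposition. ∎

### 4.2 Necessary Values of $\eta$

Our main result shows that with three labels, the last bound is almost the best possible even at almost linear levels.

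**Theorem 1.** *For infinitely many $n$, there are an integer $M=n\,2^{-O(\sqrt{\log n})}$ and a pairwise model on $n$ vertices with the following properties. It has $d=3$, costs in $\{0,1\}$, and bounded degrees within a factor of two of each other. Moreover:*

*(a) The all-zero assignment is the unique optimum over the local polytope.*

*(b) $\Delta_m\le2^{-M}$ for every $2\le m\le M$.*

*(c) Let $2\le m\le M$, let the weights be balanced, and let $0<\eta\le2^MW$. Then every minimizer $\mu$ of (Reg), over $\mathbb L_m$ or $\mathbb S_m$, has $\mu_i(1)>\mu_i(0)$ for at least $n/404$ vertices $i$.*

By Proposition 1, part (c) fails at level $n$, fails for some $\eta=2^{O(n)}W$, and has no two-label analogue. Part (b) also shows that the bound $\Delta\ge1/2$ for integer costs, noted by Lee et al. (2020a), is specific to two labels.

## 5 A NEARLY SATISFIABLE LINEAR SYSTEM

The model is built from a system that forces one variable to vanish, although that variable can be one up to an exponentially small error.

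**Theorem 2.** *For infinitely many $n_0$, there are an integer $M=n_0\,2^{-O(\sqrt{\log n_0})}$ and a sum system in variables $X_0,\dots,X_{n_0-1}$, each occurring in at most three equations, such that:*

*(a) Every real solution has $X_0=0$.*

*(b) Under some pseudo-expectation of degree $4M$, the event $X_0=0$ and the violation of any given equation each have probability at most $n_0^{-3M}$.*

Let $t$ be a sufficiently large integer, and put
$$k=2^t,\qquad K=k^t=2^{t^2}.$$
Call a set $S$ *small* if $|S|<K/k$. The proof uses two lemmas, which are proved in the appendix. The first gives a chain of $K$ doublings that can be rerouted around any small set of columns.

**Lemma 1.** *There is an integer matrix $A$ with $N\ge K$ columns, both dimensions at most $K2^{O(t)}$, at most $2^{O(t)}$ nonzeros per row, and entries of magnitude at most $2^k$. There are also an integer $Q$ with $2^k\le Q\le2^{2^{O(t)}}$ and, for each small set $S$ of columns, vectors $b_0^S,\dots,b_K^S$ such that:*

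*(a) $b:=b_0^\emptyset$ is not in the real column space of $A$.*

*(b) For $j<K$, we have $2b_j^S-b_{j+1}^S=Af_j^S$ for some $f_j^S$ vanishing on $S$.*

*(c) For small $S\subseteq S'$ and $j\le K$, we have $b_j^{S'}-b_j^S=Ap_j^{S,S'}$ for some $p_j^{S,S'}$ vanishing on $S$.*

*All the vectors $b_j^S,f_j^S,p_j^{S,S'}$ are integral and have $l_1$ norm at most $Q^2$.*

Thus $Ax=b$ is inconsistent, but $\sum_{j<K}2^{-j-1}f_j^\emptyset$ solves it up to the error $2^{-K}b_K^\emptyset$. The second lemma makes this fractional point look locally like a random integer solution.

**Lemma 2.** *There are a power of two $B$ with $2^k\le B\le2^{2^{O(t)}}$ and distributions $P_S$ on $\mathbb Z^N$, one for each small $S$, such that:*

*(a) Under $P_S$, we always have $Ax=b-b_0^S$, and $\|x\|_\infty<B/2$ with probability at least $1-2^{-K}$.*

*(b) Let $s=\lfloor K/(4\log_2B)\rfloor$. To each $f:\mathbb Z^N\to[-1,1]$ depending only on the residues modulo $B$ of at most $s$ coordinates, one can assign a Hilbert space vector $\Psi_f$ so that*
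$$\mathbb E_{P_S}[fg]=\langle\Psi_f,\Psi_g\rangle+O(2^{-K/2})$$
*whenever $S$ is small and contains the coordinates on which $f$ and $g$ depend.*

*Proof of Theorem 2.* **The system.** We encode $Ax=X_0b$. Write each $x_j$ in two's complement with $\log_2B$ bits. In each row, move negative terms to the other side and expand the coefficients in binary. Each side becomes a sum of $2^{O(t)}$ terms of the form $2^p\cdot(\text{bit})$, with $p\le2^{O(t)}$.

Add these terms one at a time into a binary register of length $2^{O(t)}$, long enough never to overflow. Each addition is a chain of half-adders. A half-adder with inputs $X,Y$, sum $U$ and carry $Z$ is encoded by
$$X=X'+Z,\qquad Y=Y'+Z,\qquad U=X'+Y'.$$
These equations imply $X+Y=U+2Z$ over the reals, and they have a Boolean solution for all Boolean inputs.

Set the initial registers and the overflow carries to zero, and equate the two final registers of each row bit by bit. Finally, replace variables by chains of equal copies, so that each occurs at most three times. Then $K\le n_0\le K2^{O(t)}$. Any real solution gives $Ax=X_0b$, so (a) follows from Lemma 1(a).

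**The moments.** Given $x\in\mathbb Z^N$, set $X_0=1$, read the bits from $x\bmod B$, and run the adders. Every variable becomes a function of the residues of at most $\rho$ coordinates, where $\rho=2^{O(t)}$ is the largest number of nonzeros in a row of $A$. Put $M=\lfloor s/(4\rho)\rfloor$. Then $M=K2^{-O(t)}$, as required. Since $M\le K/k$, we also have $n_0^{O(M)}=2^{o(K)}$.

For a set $T$ of at most $4M$ variables, let $\chi_T=\prod_{i\in T}(1-2X_i)$. Let $S(T)$ be the set of coordinates on which these variables depend, and define $y_T=\mathbb E_{P_{S(T)}}\chi_T$. Lemma 2(b) with $g=1$ gives
$$\mathbb E_{P_S}\chi_T=y_T+O(2^{-K/2})\quad\text{for every small }S\supseteq S(T).\tag{2}$$
For $|T|,|T'|\le2M$, taking $S=S(T)\cup S(T')$ now gives
$$y_{T\triangle T'}=\langle\Psi_{\chi_T},\Psi_{\chi_{T'}}\rangle+O(2^{-K/2}).$$

The matrix $Y=(y_{T\triangle T'})$ is thus entrywise close to a Gram matrix, and its dimension is $2^{o(K)}$. Hence $Y+\delta I\succeq0$ for $\delta=2^{-K/3}$. Define $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\chi_T=y_T/(1+\delta)$ for $T\ne\emptyset$. The moment matrix is $(Y+\delta I)/(1+\delta)$, so $\tilde{\mathbb E}$ is a pseudo-expectation of degree $4M$.

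**The violations.** Suppose a small set $S$ contains every column meeting row $v$. Lemma 1(b) gives $(b_K^S)_v=2^K(b_0^S)_v$. Both entries are integers of magnitude at most $Q^2<2^K$, so $(b_0^S)_v=0$. By Lemma 2(a), all equations encoding row $v$ hold with $P_S$-probability at least $1-2^{-K}$. The copy equations and $X_0=1$ always hold.

The indicator of each event in (b) is a combination of at most eight characters $\chi_T$, with coefficients at most one in magnitude. By (2), its pseudo-expectation is $O(\delta)$, which is at most $n_0^{-3M}$. ∎

**Corollary 1.** *Add the equation $X_0=1$ to this system, and write the resulting inconsistent linear equations as $E_e=0$. Suppose that*
$$-1=\sum_ep_eE_e+\sum_jg_j^2\pmod{X_i^2-X_i},$$
*where all $p_e$ and $g_j$ are multilinear of degree at most $M$. Then some $p_e$ has a coefficient of magnitude at least $2^M$.*

*Proof.* Applying $\tilde{\mathbb E}$ gives $|\tilde{\mathbb E}\sum_ep_eE_e|\ge1$. There are at most $(3n_0+1)(n_0+1)^M$ products of a monomial with an $E_e$. Each involves at most $2M$ variables, is bounded by $2$, and vanishes unless $E_e$ is violated. Its pseudo-expectation therefore has magnitude at most $2n_0^{-3M}$. ∎

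## 6 ANALYSIS OF ROUNDING

We now turn the system of Theorem 2 into a model with labels $\{0,1,2\}$. Each condition below is enforced by a vertex or edge cost that is $1$ if the condition fails and $0$ otherwise.

- **Core vertices.** Each variable has a vertex, whose label must be $0$ or $1$. Each equation $X=Y_1+Y_2$ has a vertex $g$, with edges requiring $Y_1=\mathbf 1[g=1]$, $Y_2=\mathbf 1[g=2]$ and $X=\mathbf 1[g\ne0]$. If $Y_j$ is absent, we require $g\ne j$ instead. Let $L\le4n_0$ be the number of core vertices.
- **Hubs.** There is a path of $L$ hubs. A hub is *on* if its label is $1$, and *off* otherwise. A hub's label must not be $2$, and adjacent hubs must be both on or both off.
- **Attachments.** Each hub is joined to its own core vertex and to $200$ new *free* vertices. If the hub is off, each of these must have label $0$. If the hub of $X_0$ is on, then $X_0$ must have label $1$.

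There are $n=202L$ vertices, each of degree at most $203$. We overlay a $204$-regular graph, giving new edges zero cost, so that all degrees lie in $[204,407]$. This only serves to make the vertex-and-edge weights balanced.

The next lemma shows that a correctly rounded hub costs entropy at every temperature.

**Lemma 3.** *Let $\mu$ minimize (Reg) with balanced weights and any $\eta>0$. If a hub $h$ has $\mu_h(0)\ge\mu_h(1)$, then its $200$ free vertices $u$ satisfy*
$$\sum_u\big(\log3-H(\mu_u)\big)\ge10.$$

*Proof.* By strict concavity, all minimizers have the same vertex marginals. Every minimizer has $\mu_T>0$ whenever $w_T>0$, since otherwise mixing in a little of the uniform point would improve the objective.

Whenever $h$ is off, resample its label independently from $\mu_h(\cdot\mid\text{off})$. This preserves the vertex marginals. It preserves the cost, because the edge costs do not distinguish labels $0$ and $2$ of a hub. It decreases no $H(\mu_T)$, because conditioning does not increase entropy. We may therefore assume
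$$\Pr(u\ne0\mid h=0)=\Pr(u\ne0\mid h\text{ off}).\tag{3}$$

Now change label $0$ at $h$ to $1$ with probability $\epsilon$. For $T\ni h$ with $w_T>0$, the derivative of $H(\mu_T)$ at $\epsilon=0$ is
$$\sum_y\mu_T(0,y)\log\frac{\mu_T(0,y)}{\mu_T(1,y)}\ \ge\ \mu_h(0)\log\frac{\mu_h(0)}{\mu_h(1)}\ \ge\ 0,$$
by the log-sum inequality. Here $y$ ranges over labelings of $T\setminus\{h\}$.

By optimality, the derivative of the cost must then be nonnegative. Apart from the edges to its free vertices, $h$ has at most three edges with nonzero costs. The derivative is therefore at most
$$\mu_h(0)\Big(3-\sum_u\Pr(u\ne0\mid h=0)\Big),$$
so the sum is at most $3$.

Since $\Pr(h\text{ off})\ge1/2$, equation (3) shows that $\mu_u(0)$ averages at least $197/400$ over the free vertices. Pinsker's and Jensen's inequalities bound the sum in the lemma below by $200\cdot2\,(197/400-1/3)^2>10$. ∎

*Proof of Theorem 1.* (a) Costs are nonnegative, and the all-zero assignment has cost zero. At any zero-cost point of the local polytope, the numbers $\mu_X(1)$ solve the sum system. Hence $\mu_{X_0}(1)=0$. The hub of $X_0$ is then surely off, and so are all hubs. It follows that every vertex surely has label $0$.

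(b) Define a point $\tilde\mu$ as follows. Variable vertices follow $\tilde{\mathbb E}$. An equation vertex takes the least $j$ with $Y_j=1$, or $0$ if there is none. All hubs are on. Free vertices are uniform and independent of everything else.

Once the free labels are fixed, each label is a function of at most two Boolean variables. Therefore $\tilde\mu\in\mathbb S_m$ for $m\le M$. Cost arises only from a violated equation or from $X_0=0$, so
$$\langle C,\tilde\mu\rangle\le4Ln_0^{-3M}\le2^{-M}.$$
Since its hubs are surely on, $\tilde\mu$ is a convex combination of non-optimal vertices of $\mathbb L_m$. Thus $\Delta_m\le2^{-M}$.

(c) Comparing $\mu$ with $\tilde\mu$ gives
$$H_w(\mu)\ge H_w(\tilde\mu)-\eta2^{-M}\ge\sum_{u\text{ free}}W_u\log3-W.$$
There are $2L$ vertices that are not free. Applying (1) and using $W\le W_i\le2W$, we obtain
$$\sum_{u\text{ free}}\big(\log3-H(\mu_u)\big)\le4L\log3+1\le5L.$$
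By Lemma 3, at most $L/2$ hubs have $\mu_h(0)\ge\mu_h(1)$. At least $L/2=n/404$ hubs remain. ∎

## 7 CONCLUSION

We showed that a model can be tight at level two and yet require exponentially low temperature through almost linearly many levels of the Sherali–Adams and Lasserre hierarchies. An exact LP solver finds its MAP assignment in polynomial time, so the obstacle is numerical precision.

The result concerns the regularized optimum, and hence any solver run to convergence. It does not bound the iteration count at larger $\eta$, and it does not cover early stopping. It remains open whether the factor $2^{O(\sqrt{\log n})}$ can be removed.

## References

- Babai, Fortnow and Lund (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*.
- Ben-Sasson and Sudan (2006). Robust locally testable codes and products of codes. *Random Structures & Algorithms*.
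- Dinur, Filmus, Harsha and Tulsiani (2021). Explicit SoS lower bounds from high-dimensional expanders. arXiv:2009.05218.
- Göös, Hollender, Jain, Maystre, Pires, Robere and Tao (2022). Separations in proof complexity and TFNP. arXiv:2205.02168.
- Grigoriev (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*.
- Hakoniemi (2021). Monomial-size vs. bit-complexity in sums-of-squares and polynomial calculus. arXiv:2105.07525.
- Hopkins and Lin (2022). Explicit lower bounds against Ω(n)-rounds of sum-of-squares. arXiv:2204.11469.
- Lee, Pacchiano and Jordan (2020a). Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. arXiv:1907.01127.
- Lee, Pacchiano, Bartlett and Jordan (2020b). Accelerated message passing for entropy-regularized MAP inference. arXiv:2007.00699.
- Lev-Ran, Arkhipov and Kolmogorov (2026). Tighter relaxations for MAP-MRF optimization via singleton arc consistency. arXiv:2605.13392.
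- Micciancio and Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*.
- O'Donnell (2017). SOS is not obviously automatizable, even approximately. *ITCS*.
- Padberg (1989). The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*.
- Průša and Werner (2015). Universality of the local marginal polytope. *IEEE TPAMI*.
- Raghavendra and Steurer (2009). Integrality gaps for strong SDP relaxations of Unique Games. *FOCS*.
- Raghavendra and Weitz (2017). On the bit complexity of sum-of-squares proofs. arXiv:1702.05139.
- Ravikumar, Agarwal and Wainwright (2010). Message-passing for graph-structured linear programs: proximal methods and rounding schemes. *JMLR*.
- Schoenebeck (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.
- Sontag, Meltzer, Globerson, Jaakkola and Weiss (2008). Tightening LP relaxations for MAP using message passing. *UAI*.
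- Viderman (2011). A combination of testability and decodability by tensor products. arXiv:1105.5806.
- Wainwright and Jordan (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*.
- Weed (2018). An explicit analysis of the entropic penalty in linear programming. *COLT*.

## A Proof of Lemma 1

### A.1 The Matrix

Let $\ell=4k$ and $\Omega=[\ell]^t$. Rows are indexed by *sites* $v=(i,a)$ with $1\le i\le t+1$ and $a\in\Omega$. The unit vector at $v$ is $e_v$. We write $a[j\to c]$, and likewise $v[j\to c]$, for the result of setting $a_j=c$.

To each axis-parallel line $\{a[j\to c]:c\in[\ell]\}$ we attach the following columns:

- *differences* $\sum_{u=0}^k(-1)^u\binom ku e_{(i,a[j\to c+u])}$, for every $i$ and $c\in[\ell-k]$;
- *increments* $e_{(1,a[j\to c+1])}-2e_{(j,a[j\to c])}$, for $c\in[k-1]$;
- one *carry* $e_{(j+1,a[j\to0])}-2e_{(j,a[j\to k-1])}$.

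There are $t\ell^{t-1}$ lines, and each site lies on $t$ of them. This gives the stated size bounds.

On the sites with $a\in[k]^t$, the increments and carries describe a base-$k$ counter. Each such site $v$ with $i\le t$ has exactly one successor $v'$, given by an increment or carry $e_{v'}-2e_v$. The quantity $k^{i-1}+\sum_ja_jk^{j-1}$ grows by one under an increment. A carry preserves it and increases $i$. Hence the counter always halts, at a site with $i=t+1$, where the quantity is at least $K$. Starting from $v_0=(1,0)$, it makes at least $K-1$ increments and one carry. Let $v_0,\dots,v_K$ be the first sites it visits.

For $a\in[k]^t$, put $\lambda(v)=2^{-\tau(v)}$, where $\tau(v)$ is the number of steps from $v$ until halting. For each $i$, extend $\lambda(i,\cdot)$ to $\Omega$ as a polynomial of degree less than $k$ in each coordinate. Then $\lambda$ is orthogonal to all difference columns.

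The inner product of $\lambda$ with an increment or carry is a polynomial of the same kind in the $t-1$ coordinates specifying the line. It vanishes on $[k]^{t-1}$, and hence everywhere. So $\lambda^\top A=0$, while $\lambda(v_0)>0$. Therefore $e_{v_0}$ is not in the column space.

### A.2 Heights

Let $D=2\,\ell!$. A rational vector $x$ has *height at most $h$* if $D^hx$ is integral and $\|x\|_1\le D^h$. Taking a linear combination whose coefficient vector has height at most one raises the maximum height by at most one. Every column of $A$ has height at most one.

For a $k$-element set $I\subseteq[\ell]$, let $L_c^I$, $c\in I$, be the Lagrange basis polynomials. For $y\in[\ell]$, the denominator of $L_c^I(y)$ divides $c!(\ell-1-c)!$, and $\sum_c|L_c^I(y)|\le\ell^k$. So $(L_c^I(y))_{c\in I}$ has height at most one.

The polynomial $z^y-\sum_cL_c^I(y)z^c$ is divisible by $(1-z)^k$, because interpolation is exact in degree less than $k$. The coefficients of the quotient are obtained by taking partial sums $k$ times, so their $l_1$ norm is at most $2\ell^{2k}\le D$. Consequently, for $v=(i,a)$, the vector
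$$e_v-\sum_{c\in I}L_c^I(a_j)\,e_{v[j\to c]}\tag{4}$$
is a combination of the difference columns on its line, with coefficient vector of height at most one.

### A.3 Decoding Around a Small Set

Fix a small set $S$. Write $u\equiv u'$, *with height $h$*, if $u-u'=Ax$ for some $x$ of height at most $h$ that vanishes on $S$.

A *flat* $F\subseteq\Omega$ is obtained by fixing some coordinates. Its *facets* $F[j\to c]$ fix one more. A line is *bad* if one of its attached columns is in $S$. A flat of dimension at least two is *bad* if it has at least $k$ bad facets in some direction. All other flats of positive dimension are *good*.

Parallel facets are disjoint, so by induction a bad flat of dimension $p$ contains at least $k^{p-1}$ bad lines. Since $|S|<k^{t-1}$, the flat $\Omega$ is good.

A *decoder* of a good flat $F$ is a linear map $\Gamma$ on vectors supported on the sites over $F$, defined recursively. For a line it is the identity. Otherwise, choose a direction $j$, a set $I$ indexing $k$ good facets in that direction, and a decoder of each of these facets. For $v=(i,a)$, put
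$$\Gamma e_v=\sum_{c\in I}L_c^I(a_j)\,\Gamma_{F[j\to c]}\,e_{v[j\to c]}.$$
On each chosen facet, $\Gamma$ agrees with that facet's decoder. Also, $\Gamma e_v$ has height at most $t$.

**Lemma 4.** *For a good flat $F$ of dimension $p$, the following hold with height $O(p)$.*

*(i) Any two decoders satisfy $\Gamma e_v\equiv\Gamma'e_v$ for every site $v$ over $F$.*

*(ii) $\Gamma\alpha\equiv0$ for every decoder $\Gamma$ and every column $\alpha$ attached to a line of $F$, whether that line is good or bad.*

*Proof.* The case $p=1$ is immediate. Let $p\ge2$. Each equivalence below follows from the induction hypothesis by a bounded number of rounds of linear combinations of height at most one. The height therefore grows by an absolute constant per dimension.

Fix a decoder $\Gamma_G$ for each good proper subflat $G$. By (i), these choices do not matter modulo $\equiv$. By (ii), $\Gamma_G$ sends each vector (4) on a line of $G$ to a vector equivalent to zero. We refer to this as interpolation in $G$.

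We first show that two good facets $G,G'$ of $F$ in different directions satisfy
$$\Gamma_Ge_v\equiv\Gamma_{G'}e_v\quad\text{for all }v\text{ over }G\cap G'.\tag{5}$$
For $p=2$, both sides equal $e_v$. For $p\ge3$, choose a third direction $j$. For at least $\ell-3(k-1)\ge k$ values of $c$, the flats $G''=F[j\to c]$, $G\cap G''$ and $G'\cap G''$ are all good.

Fix such a $c$. Both $G$ and $G''$ have a decoder that uses the facet $G\cap G''$, so (i) gives $\Gamma_G\equiv\Gamma_{G''}$ on its sites. Likewise $\Gamma_{G'}\equiv\Gamma_{G''}$ over $G'\cap G''$. Thus (5) holds over $G\cap G'\cap G''$ for $k$ values of $c$. Interpolation in $G$ and in $G'$ along direction $j$ extends it to all of $G\cap G'$.

For (i), suppose $\Gamma$ uses $(j,I)$ and $\Gamma'$ uses $(j',I')$, with $j\ne j'$. Interpolating in each facet gives
$$\Gamma e_v\equiv\sum_{c\in I,\,c'\in I'}L_c^I(a_j)L_{c'}^{I'}(a_{j'})\,\Gamma_{F[j\to c]}\,e_{v[j\to c][j'\to c']}.$$
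The same formula holds for $\Gamma'$, with $\Gamma_{F[j'\to c']}$ in place of $\Gamma_{F[j\to c]}$. The two sums are equivalent by (5). If $j=j'$, compare both decoders with one in another direction.

For (ii), part (i) lets us use a decoder whose direction differs from that of the line of $\alpha$. Then $\Gamma\alpha$ is a Lagrange combination of vectors $\Gamma_G\alpha_G$, where $\alpha_G$ is the corresponding column on a parallel line in a good facet $G$. Each is equivalent to zero by induction. ∎

To finish the proof of Lemma 1, let $Q=D^h$, where $h=O(t)$ is at least $t$ and bounds the heights in Lemma 4. For each small $S$, choose a decoder $\Gamma^S$ of $\Omega$ and put $b_j^S=Q\,\Gamma^Se_{v_j}$.

For $S=\emptyset$, use $I=[k]$ at every stage. Then $b=Qe_{v_0}$, which proves (a). Part (b) is Lemma 4(ii) for the column $e_{v_{j+1}}-2e_{v_j}$. If $S\subseteq S'$, every flat that is good for $S'$ is good for $S$. So $\Gamma^{S'}$ is also a decoder for $S$, and Lemma 4(i) gives (c). Multiplication by $Q$ turns a vector of height at most $h$ into an integer vector of $l_1$ norm at most $Q^2$. ∎

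## B Proof of Lemma 2

Set
$$R=5Q^2,\qquad\sigma=RN,\qquad r=\frac1{4R},$$
and let $B$ be the least power of two with $B\ge4\sigma N$. Write $\mathrm e(y)=\exp(2\pi iy)$. Since $N\ge K$, any error of size $\exp(-\Omega(N^2))$ is below $2^{-K}$ for large $t$.

### B.1 The Distributions

Let $\Lambda$ be the lattice generated by the integer vectors $q$ with $Aq=0$ and $\|q\|\le R$. Let $V$ be its real span, $\Pi$ the orthogonal projection onto $V$, and $\Lambda^*\subset V$ the dual lattice. A nonzero dual vector has a nonzero integer inner product with some generator, so its norm is at least $1/R$.

Define
$$z^S=-p_0^{\emptyset,S},\qquad c^S=\sum_{j<K}2^{-j-1}\big(f_j^\emptyset-f_j^S\big).$$
Let $P_S$ be the distribution on $z^S+\Lambda$ with weights $\exp(-\pi\|x-c^S\|^2/\sigma^2)$. It is supported on solutions of $Ax=b-b_0^S$.

We have $\|z^S\|\le Q^2$ and $\|c^S\|\le2Q^2$, so the point $z^S$ has weight at least $1/2$. The total weight of all $x\in\mathbb Z^N$ with $\|x-c^S\|\ge\sigma N$ is at most
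$$e^{-\pi N^2/2}\sum_{x\in\mathbb Z^N}e^{-\pi\|x-c^S\|^2/(2\sigma^2)}\le e^{-\pi N^2/2}(1+\sqrt2\sigma)^N=e^{-\Omega(N^2)},$$
because $\log\sigma=2^{O(t)}=o(N)$. All other points have norm below $2\sigma N\le B/2$. This proves (a).

### B.2 Consistency

For $\theta\in\mathbb R^N$, fix a shortest vector $\xi=\xi(\theta)$ in $\Pi\theta+\Lambda^*$. Then $\langle\theta-\xi,q\rangle\in\mathbb Z$ for all $q\in\Lambda$. Poisson summation gives
$$\mathbb E_{P_S}\mathrm e(\langle\theta,x\rangle)=\frac{\sum_{\zeta\in\xi+\Lambda^*}e^{-\pi\sigma^2\|\zeta\|^2}\,\mathrm e\big(\langle\theta-\zeta,z^S\rangle+\langle\zeta,c^S\rangle\big)}{\sum_{\zeta\in\Lambda^*}e^{-\pi\sigma^2\|\zeta\|^2}}.$$

A coset of $\Lambda^*$ is $1/R$-separated, so every point except a shortest one has norm at least $1/(2R)$. By a volume bound, at most $(j+2)^N$ of its points have norm at most $(j+1)/(2R)$. In each sum, the terms other than the shortest therefore contribute at most $\sum_{j\ge1}(j+2)^Ne^{-\pi N^2j^2/4}=e^{-\Omega(N^2)}$. Hence
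$$\mathbb E_{P_S}\mathrm e(\langle\theta,x\rangle)=e^{-\pi\sigma^2\|\xi\|^2}\mathrm e(\phi_S(\theta))+O(2^{-K}),\tag{6}$$
where $\phi_S(\theta)=\langle\theta-\xi,z^S\rangle+\langle\xi,c^S\rangle$.

We claim that if $\operatorname{supp}\theta\subseteq S\subseteq S'$ are small and $\|\xi\|\le r$, then
$$\phi_{S'}(\theta)=\phi_S(\theta)+O(2^{-K})\pmod1.\tag{7}$$
Write $p_j=p_j^{S,S'}$. By Lemma 1, the vectors
$$z^{S'}-z^S+p_0\qquad\text{and}\qquad q_j=f_j^S-f_j^{S'}+2p_j-p_{j+1}$$
are integral, lie in the kernel of $A$, and have norm at most $R$. So they belong to $\Lambda$.

Since $q_j$ vanishes on $S$, we have $\langle\theta,q_j\rangle=0$. Thus $\langle\xi,q_j\rangle$ is an integer. Its magnitude is at most $1/4$, so it is zero. Telescoping gives
$$c^{S'}-c^S+p_0=\sum_{j<K}2^{-j-1}q_j+2^{-K}p_K.$$
Using $\langle\theta,p_0\rangle=0$, we also have
$$\phi_{S'}(\theta)-\phi_S(\theta)=\langle\theta-\xi,\,z^{S'}-z^S+p_0\rangle+\langle\xi,\,c^{S'}-c^S+p_0\rangle.$$
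The first term is an integer. The second equals $2^{-K}\langle\xi,p_K\rangle$, which has magnitude at most $2^{-K}$. This proves (7).

Put $\phi(\theta)=\phi_{\operatorname{supp}\theta}(\theta)$. For every small $S\supseteq\operatorname{supp}\theta$, equation (6) holds with $\phi$ in place of $\phi_S$. For $\|\xi\|\le r$ this follows from (7). Otherwise the Gaussian factor is at most $e^{-\pi N^2/16}$.

### B.3 Positivity

Let $\Theta$ be the set of vectors in $\{0,1/B,\dots,(B-1)/B\}^N$ with at most $s$ nonzero entries, listed in a fixed order. Project them into the torus $V/\Lambda^*$, equipped with Lebesgue measure and the quotient metric. The distance between $\theta$ and $\theta'$ is then $\|\xi(\theta-\theta')\|$.

For $u$ in the torus, let $\theta_u$ be the first element of $\Theta$ within distance $r/2$ of $u$, if one exists. When $\operatorname{dist}(u,\theta)\le r/2$, define
$$g_\theta(u)=(2\sigma)^{\dim V/2}e^{-2\pi\sigma^2\operatorname{dist}(u,\theta)^2},\qquad\psi_\theta(u)=g_\theta(u)\,\mathrm e\big(\phi(\theta-\theta_u)\big).$$
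Let both functions be zero elsewhere. We compute $\langle\psi_\theta,\psi_{\theta'}\rangle=\int\psi_\theta\overline{\psi_{\theta'}}$, writing $\xi=\xi(\theta-\theta')$.

**Magnitudes.** If $\|\xi\|>r$, the supports are disjoint. Otherwise the two balls lift to balls in $V$ centered at $0$ and $\xi$, with no other overlaps since $2r<1/R$. Completing the square gives
$$\int g_\theta g_{\theta'}=e^{-\pi\sigma^2\|\xi\|^2}\Pr\big(\|Z+\xi/2\|\le r/2\text{ and }\|Z-\xi/2\|\le r/2\big),$$
where $Z$ has density proportional to $e^{-4\pi\sigma^2\|z\|^2}$ on $V$.

Since $\mathbb Ee^{2\pi\sigma^2\|Z\|^2}\le2^{N/2}$, Markov's inequality gives $\Pr(\|Z\|>r/4)=e^{-\Omega(N^2)}$. If $\|\xi\|\le r/2$, the displayed probability is thus $1-e^{-\Omega(N^2)}$. If $\|\xi\|>r/2$, the Gaussian factor is itself $e^{-\Omega(N^2)}$. In all cases,
$$\int g_\theta g_{\theta'}=e^{-\pi\sigma^2\|\xi\|^2}+O(2^{-K}).\tag{8}$$

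**Phases.** Wherever $g_\theta(u)g_{\theta'}(u)\ne0$, the points $\theta,\theta',\theta_u$ are pairwise within distance $r$. The vector
$$\xi(\theta-\theta_u)-\xi(\theta'-\theta_u)-\xi(\theta-\theta')$$
lies in $\Lambda^*$ and has norm at most $3r<1/R$, so it is zero.

The union $U$ of the three supports has size at most $3s<K/k$, so it is small. The definition of $\phi_U$ now gives $\phi_U(\theta-\theta_u)-\phi_U(\theta'-\theta_u)=\phi_U(\theta-\theta')$. By (7), the same identity holds for $\phi$, modulo one and up to $O(2^{-K})$. Together with (6) and (8), this yields
$$\langle\psi_\theta,\psi_{\theta'}\rangle=\mathbb E_{P_S}\mathrm e(\langle\theta-\theta',x\rangle)+O(2^{-K})\tag{9}$$
for every small $S$ containing both supports.

Finally, a function $f$ as in part (b) has a Fourier expansion $f(x)=\sum_\theta\hat f(\theta)\,\mathrm e(\langle\theta,x\rangle)$ with at most $B^s$ terms and $|\hat f(\theta)|\le1$. Each frequency lies in $\Theta$ and is supported on the coordinates on which $f$ depends. Put $\Psi_f=\sum_\theta\hat f(\theta)\psi_\theta$. Summing (9) gives (b), with error $O(B^{2s}2^{-K})=O(2^{-K/2})$. ∎
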